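# Signed Message Passing for Collective Graphical Models: Minimax Rates for Queries from Noisy Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A data provider releases Laplace-noised contingency tables along a tree, and an analyst uses them to answer a query that spans several tables. We determine how accurately this can be done, in the worst case over populations and bounded queries. Fix a tree with $k\ge2$ edges. Let each variable have $L$ states, with $L$ large, and let the population size be $M\ge L$ and the noise scale $b\ge1$. Up to constants depending on $k$, and capped at one, the minimax error is $bL^{3/2-1/(2k)}/M$ given node and edge tables, and $b(L/\log L)^{3/2}/M$ given edge tables alone. Belief propagation with *signed* potentials attains both rates. For methods that fit a probability distribution before seeing the query, the minimax error is $bL^2/M$, which is polynomially larger. We also prove, for a single edge, that EM with approximate MAP inference can estimate node counts much better from node evidence than from edge evidence. Sun, Sheldon, and Kumar observed this effect and left it unexplained.

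## 1. Introduction

Sun, Sheldon, and Kumar (2015) proposed collective graphical models (CGMs; Sheldon & Dietterich, 2011) as a tool for learning from differentially private data. Their provider adds Laplace noise to the edge tables of a population. Their analyst reconstructs feasible tables by non-linear belief propagation and fits a model by EM. Bernstein et al. (2017) and McKenna et al. (2019) developed this into a general approach: measure a few tables, fit a graphical model, and use it to answer queries that were never measured.

The original experiments contain a sign that this approach wastes information. Node marginals were recovered slightly *better* after the noisy edge tables had been collapsed to node tables. In this paper, we ask how much information the noisy tables really contain. For every fixed tree with $k\ge2$ edges, $b\ge1$ and $M\ge L\ge L_0(k)$, we prove the following worst-case rates for one bounded query. They are capped at one and are sharp up to constants depending on $k$.

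| Setting | Minimax error | Theorems |
|---|---|---|
| Node and edge tables | $bL^{3/2-1/(2k)}/M$ | 1, 3 |
| Edge tables only | $b(L/\log L)^{3/2}/M$ | 2, 4 |
| Either, if a distribution is fitted before the query is seen | $bL^2/M$ | 5 |

Thus any given query can be answered from a population far too small for the tables to be reconstructed. A single fitted object suffices, but it must take negative values. Constrained maximum likelihood, approximate MAP inference, and the posterior mean under any fixed prior all fall in the third row. Node tables are redundant before noise is added, yet releasing them improves the exponent.

Earlier analyses of CGM learning from noisy sufficient statistics control the individual cells (Bernstein et al., 2017). Summing cell errors gives order $bL^2/M$. Linear reconstruction methods (Awan et al., 2024; Mullins et al., 2024) are suited to linear functions of the measured tables, whereas our targets are non-linear. Abowd et al. (2021) proved that nonnegativity costs a logarithmic factor when answering point queries together with their sum. We know of no earlier sharp rates for queries that span tables.

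## 2. Collective Graphical Models

Let $G=(V,E)$ be a tree with $k$ edges, and let $\nu_i$ be the degree of node $i$. Each variable takes values in a set $\mathcal X$ of size $L$. A population $\mathbf x^{(1)},\dots,\mathbf x^{(M)}\in\mathcal X^V$ has node counts $n_i(x_i)$ and edge counts $n_{ij}(x_i,x_j)$. Let $\mathbb L_M$ be the set of nonnegative real tables with total $M$ whose edge tables marginalize to their node tables. Every integer point of $\mathbb L_M$ comes from a population (Sheldon & Dietterich, 2011).

Each released cell is $y=n+\xi$, where the noise variables are independent with density $e^{-|\xi|/b}/(2b)$. For a given privacy level, releasing node tables along with the edge tables increases $b$ by at most a factor of three.

The exact tables define the tree distribution

$$p_{\mathbf n}(\mathbf x)=\frac1M\,\frac{\prod_{(i,j)\in E}n_{ij}(x_i,x_j)}{\prod_{i\in V}n_i(x_i)^{\nu_i-1}},\tag{1}$$

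which is zero whenever the numerator is. A *query* is any function $f:\mathcal X^V\to[-1,1]$. It is a *product query* if $f=\prod_i f_i(x_i)$ with $|f_i|\le1$. For a signed measure $q$, write $q(f)=\sum_{\mathbf x}q(\mathbf x)f(\mathbf x)$. Our target is $p_{\mathbf n}(f)$, the answer given by the noise-free tables.

**Example.** In the mobility application, $G$ is a chain of time steps and $\mathcal X$ is a set of locations. The product query $\mathbb I(x_1\in A)\,\mathbb I(x_T\in B)$ asks what fraction of people start in region $A$ and end in region $B$. For $T>2$, no released table contains this number.

### 2.1. Relation to the Individual Model

**Lemma 1.** *If the population is drawn independently from a graphical model $p$ on $G$, then $p_{\mathbf n}(f)$ has mean $p(f)$ and variance at most $1/M$.*

*Proof.* All ordered populations with tables $\mathbf n$ are equally likely. Their number is
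$$M!\prod_{i,x_i}(n_i(x_i)!)^{\nu_i-1}\Big/\prod_{(i,j),x_i,x_j}n_{ij}(x_i,x_j)!$$
(Sun et al., 2015, Eq. 3). Applying the formula again with one individual $\mathbf x$ removed shows that $\Pr(\mathbf x^{(m)}=\mathbf x\mid\mathbf n)=p_{\mathbf n}(\mathbf x)$. So $p_{\mathbf n}(f)$ is the conditional expectation of the sample mean of $f$, and conditioning does not increase variance. □

Our upper bounds therefore also apply to the target $p(f)$, with an extra term $O(M^{-1/2})$.

### 2.2. Minimax Error

An estimator *has error $\varepsilon$* if, for every population and every query, it is within $\varepsilon$ of $p_{\mathbf n}(f)$ with probability at least $3/4$. Let $R_{\rm all}$ be the infimum of achievable errors given node and edge tables, and $R_{\rm edge}$ the infimum given only edge tables. These estimators may depend on $f$ in any way. Let $R_{\rm dist}$ be the infimum over estimators that choose a probability distribution $\hat p$ without seeing $f$ and answer $\hat p(f)$. Our bounds on $R_{\rm dist}$ hold for both kinds of evidence.

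Constants $c,C$ are absolute unless stated otherwise, and $c_k,C_k$ depend only on $k$. For a random variable $U$, write $\|U\|=(\mathbb E|U|^2)^{1/2}$.

## 3. Message Passing Algorithm

Number the nodes $0,\dots,k$ so that node $0$ is a leaf and each $j\ge1$ has exactly one earlier neighbor $\mathrm{pa}(j)$. Let $n^j$ and $y^j$ be the true and noisy tables on the edge $(\mathrm{pa}(j),j)$. Let $N^j(x)$ be the row sums of $n^j$, and put $K^j(x,x')=n^j(x,x')/N^j(x)$, with $0/0=0$. Then

$$p_{\mathbf n}(\mathbf x)=\frac{n^1(x_0,x_1)}M\prod_{j=2}^kK^j(x_{\mathrm{pa}(j)},x_j).$$

We estimate each row of each $K^j$ and keep the negative entries, so that noise cancels in sums. Products of unbiased noisy entries are familiar from private subgraph counting (Imola et al., 2021). The difficulty here is the division by row sums, which can be much smaller than the noise in a row.

**Algorithm 1: Signed Belief Propagation (SBP)**

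1. For $j\ge2$, compute $\hat K^j$ by (2) if node tables are available, and by (4) otherwise.
2. Define $q(\mathbf x)=M^{-1}y^1(x_0,x_1)\prod_{j\ge2}\hat K^j(x_{\mathrm{pa}(j)},x_j)$.
3. Answer a query $f$ by $q(f)$.

For a product query, step 3 takes $O(kL^2)$ operations, using one pass of the messages
$$m_j(x)=\sum_{x'}\hat K^j(x,x')f_j(x')\prod_{l:\,\mathrm{pa}(l)=j}m_l(x').$$

The next lemma reduces the analysis to single rows. A *test vector* for a row is a random $G\in\mathbb R^L$, independent of that row, with $\|G(x')\|\le1$ for every $x'$.

**Lemma 2.** *Suppose that $y^1$ and all estimated rows are mutually independent. Let $\rho\ge1$ and $s\ge b\sqrt{2L}$. Suppose each estimated row $\hat K$, with true row $K$ and true total $N$, satisfies the following for all test vectors $G$:*

- *(a) $\mathbb E\hat K=\gamma K$ for some $\gamma\in[0,1]$ with $N(1-\gamma)\le\tau$;*
- *(b) $\|\langle\hat K,G\rangle\|\le\rho$;*
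- *(c) $N\|\langle\hat K-\mathbb E\hat K,G\rangle\|\le s$.*

*Then $q(f)$ has bias at most $(k-1)L\tau/M$ and standard deviation at most $\sqrt{kL}\,s\rho^{k-1}/M$.*

*Proof.* By independence, $\mathbb Eq(\mathbf x)=p_{\mathbf n}(\mathbf x)\prod_{j\ge2}\gamma^j(x_{\mathrm{pa}(j)})$. This lies between $0$ and $p_{\mathbf n}(\mathbf x)$. The missing mass is at most $\sum_{j\ge2}\sum_xN^j(x)(1-\gamma^j(x))/M$, which bounds the bias.

For the variance, define
$$G_j(x_0,\dots,x_j)=\sum_{x_{j+1},\dots,x_k}f(\mathbf x)\prod_{l>j}\hat K^l(x_{\mathrm{pa}(l)},x_l).$$
Backward induction using (b) gives $\|G_j(x_0,\dots,x_j)\|\le\rho^{k-j}$.

Replace the factors of $q$ by their means, one at a time in increasing order. This gives $q(f)-\mathbb Eq(f)=\sum_jD_j$, where $D_j$ uses means before edge $j$, the centered factor on edge $j$, and estimates after it. The term $D_j$ depends only on factors $j,\dots,k$ and has mean zero given factors $j+1,\dots,k$. Hence the $D_j$ are orthogonal.

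The noise variance is $2b^2$, so $\|D_1\|^2\le2b^2L^2\rho^{2(k-1)}/M^2$. For $j\ge2$, grouping by the value of $x_{\mathrm{pa}(j)}$ gives
$$D_j=\sum_x\big\langle(\hat K^j-\mathbb E\hat K^j)(x,\cdot),H_x\big\rangle .$$
Here $H_x(x')$ is a combination of values of $G_j$ with nonnegative deterministic weights of total at most $N^j(x)/M$. Thus $\|H_x(x')\|\le\rho^{k-j}N^j(x)/M$. Given the later factors, the $L$ summands are independent and centered. By (c), $\|D_j\|^2\le Ls^2\rho^{2(k-j)}/M^2$. Summing over $j$ completes the proof. □

### 3.1. Node and Edge Evidence

Put $s=b\sqrt{2L}$, $\rho=L^{1/(2k)}$ and $\zeta=b\log(8kL)$. We divide each noisy row by an inflated noisy node count:

$$\hat K^j(x,x')=\frac{y^j(x,x')}{\max\{y_{\mathrm{pa}(j)}(x)+\zeta,\,0\}+s/\rho}.\tag{2}$$

**Theorem 1.** *For every tree, population and query, SBP with (2) satisfies, with probability at least $3/4$,*
$$|q(f)-p_{\mathbf n}(f)|\le\frac bM\Big(5kL^{3/2-1/(2k)}+2(k-1)L\log(8kL)\Big).$$
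*In particular, $R_{\rm all}\le C_k\,bL^{3/2-1/(2k)}/M$.*

*Proof.* At most $kL$ node cells are used. With probability at least $7/8$, all their noise values have magnitude at most $\zeta$. Condition on any such values. The rows are then independent, and a row with total $N$ has a denominator $d$ with
$$N+s/\rho\le d\le N+s/\rho+2\zeta .$$
Condition (a) holds with $\gamma=N/d$ and $\tau=s/\rho+2\zeta$. For a test vector $G$,
$$\|\langle\hat K,G\rangle\|^2\le\frac{N^2+s^2}{(N+s/\rho)^2}\le\rho^2,\qquad N\|\langle\hat K-\mathbb E\hat K,G\rangle\|\le\frac{Ns}d\le s .$$
Since $\rho^k=\sqrt L$, Lemma 2 bounds the standard deviation by $\sqrt k\,Ls/(\rho M)$. Apply Chebyshev's inequality at three standard deviations, and use $\sqrt2(k-1+3\sqrt k)\le5k$ and $1/8+1/9<1/4$. □

### 3.2. Edge Evidence Alone

Without node tables, a row total is observed with noise of order $s_0=b\sqrt L$. We approximate $1/N$ by a function that has an unbiased estimator. This follows the approach to non-smooth functionals of Lepski et al. (1999), Cai and Low (2011), and Wu and Yang (2016).

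Let $T_m$ be the Chebyshev polynomial, and let $\Phi_m(z)=(1-T_m(1-2z))/(2m^2z)$. This is a polynomial of degree $m-1$. At $z=\sin^2\omega$ it equals $\sin^2(m\omega)/(m\sin\omega)^2$, so

$$\Phi_m(0)=1,\qquad0\le\Phi_m(z)\le\min\{1,1/(m^2z)\}\quad\text{on }(0,1].\tag{3}$$

Write $v\,\Phi_m(1-v)=\sum_{l=1}^ma_lv^l$. Put $W=\sqrt m/s_0$ and $A(t)=\sum_{l:\,lW/m\ge t}a_l$. For a noisy row $y(\cdot)$ with sum $Y$, define

$$\hat K(x')=\int_0^WA(t)\,\big(y(x')+\kappa_t\big)\,e^{-tY}(1-b^2t^2)^L\,dt,\qquad\kappa_t=\frac{2b^2t}{1-b^2t^2}.\tag{4}$$

**Theorem 2.** *For $L\ge L_0(k)$ and $m=\lfloor c\log L/k\rfloor$, SBP with (4) has error at most $C_k\,b(L/\log L)^{3/2}/M$.*

*Proof.* For large $L$ we have $m\ge1$ and $bW\le1/8$. Fix a row $n(\cdot)$ with total $N$, and let $Z_t=e^{-t\sum_{x'}\xi(x')}(1-b^2t^2)^L$. From $\mathbb Ee^{-t\xi}=(1-b^2t^2)^{-1}$ and its derivative,
$$\mathbb EZ_t=1,\qquad\mathbb E[(\xi(x')+\kappa_t)Z_t]=0 .$$
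Hence $\mathbb E\hat K=n(\cdot)\int_0^WA(t)e^{-tN}dt$. Since $\sum_la_l=1$, this equals $\gamma K$, where $1-\gamma=v\,\Phi_m(1-v)$ and $v=e^{-WN/m}$. By (3) and $v\log(1/v)\le1-v$, condition (a) holds with
$$\tau=1/(mW)=s_0/m^{3/2}.$$

A polynomial of degree $m$ bounded by one on $[0,1]$ has absolute coefficient sum at most $C^m$. Thus $|A(t)|\le C^m$. For $r\in\{2,4\}$ and $t\le W$ we have $\mathbb EZ_t^r\le\exp(2r^2s_0^2t^2)$. Therefore $\mathbb EZ_t^4\le C^m$ and $\|Z_t-1\|\le C^ms_0t$.

For a fixed vector $G$, the $L^4$ norm of $\langle\xi+\kappa_t\mathbf 1,G\rangle$ is at most $C\sqrt m\,b\,|G|_2$. A test vector has $\mathbb E|G|_2^2\le L$ and $\|\langle n,G\rangle\|\le N$. Applying Cauchy–Schwarz conditionally on $G$ gives
$$\big\|\langle n,G\rangle(Z_t-1)+\langle\xi+\kappa_t\mathbf 1,G\rangle Z_t\big\|\le C^ms_0(1+tN).$$
Consequently,
$$\|\langle\hat K-\mathbb E\hat K,G\rangle\|\le C^ms_0\int_0^W(1+tN)e^{-tN}dt\le C^ms_0\min\{W,2/N\}.$$
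So (b) and (c) hold with $\rho=C_1^m$ and $s=C_1^ms_0$, for an absolute constant $C_1$.

Choose $c$ so that $C_1^{mk}\le L^{1/4}$. Lemma 2 gives bias at most $kbL^{3/2}/(m^{3/2}M)$ and standard deviation at most $\sqrt k\,bL^{5/4}/M$. Chebyshev's inequality finishes the proof. □

## 4. Lower Bounds

We construct two priors on populations, indexed by $\theta=\pm1$. Suppose that $\theta p_{\mathbf n}(f)\ge\varepsilon$ with probability at least $0.95$ under each, and that the laws of the observations are within total variation distance $1/4$. Then every estimator errs by at least $\varepsilon$ with average probability at least $3/8-0.05>1/4$. So the minimax error is at least $\varepsilon$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\mathrm{TV}\le H\le\sqrt{\chi^2}$ and the subadditivity of $H^2$ over products. Adding an independent variable increases neither TV nor $H$, so independent summands can be replaced one at a time. Let $\lambda_j$ be the density of $j+\xi$. For $j\ge0$ it satisfies $e^{-j/b}\le\lambda_j/\lambda_0\le e^{j/b}$.

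Valid tables must agree on their margins, which makes their cells dependent. We first show that the noise hides this dependence. Han and Niles-Weed (2024) prove related results for permutation mixtures.

**Lemma 3.** *Let $b\ge1$, and let $0\le h_x\le g/6$ be integers with sum $g$. Let $\Pi$ be a uniformly random $0/1$ matrix with $g$ columns, column sums one, and row sums $h_x$. Let $B$ have independent $\mathrm{Bernoulli}(h_x/g)$ entries in row $x$. Then*
$$\mathrm{TV}(\Pi+\xi,\,B+\xi)\le\frac6{gb^2}\Big(\sum_xh_x^3\Big)^{1/2}.$$

*Proof.* Put $\pi_x=h_x/g$ and $\bar\lambda_x=(1-\pi_x)\lambda_0+\pi_x\lambda_1$. For $j\in\{0,1\}$,
$$\lambda_j/\bar\lambda_x=1+(j-\pi_x)(\lambda_1-\lambda_0)/\bar\lambda_x .$$
Under $\bar\lambda_x$, the last ratio has mean zero and variance $\gamma_x\le(e^{1/b}-1)^2\le3/b^2$. With $\Pi'$ an independent copy of $\Pi$,
$$1+\chi^2=\mathbb E\prod_{x,a}\big(1+\gamma_x(\Pi_{xa}-\pi_x)(\Pi'_{xa}-\pi_x)\big).$$
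Let $\beta_x=1-\gamma_x\pi_x(1-\pi_x)$, $\delta_x=1+\gamma_x\pi_x^2$ and $v_x=\gamma_x/\beta_x^2$. Let $F_x$ count the ones common to both matrices in row $x$. The identity $(1+\gamma_x(1-\pi_x)^2)\delta_x=\beta_x^2+\gamma_x$ gives
$$1+\chi^2=\prod_x\beta_x^{2h_x}\delta_x^{g-2h_x}\cdot\mathbb E\prod_x(1+v_x)^{F_x}.$$

Fix $\Pi$, and let $x(a)$ be the row occupied in column $a$. The matrix $\Pi'$ agrees with $\Pi$ on a given set $I$ of $l$ columns with probability at most $\frac{(g-l)!}{g!}\prod_{a\in I}h_{x(a)}$. Expand the last product over such sets, and apply Maclaurin's inequality to the $g$ numbers $v_{x(a)}h_{x(a)}$. The expectation is at most $\exp(\sum_xg\pi_x^2v_x)$. Using $\log(1+t)\le t$ and $\gamma_x\pi_x\le1/2$,
$$\log(1+\chi^2)\le\sum_xg\pi_x^2\gamma_x(\beta_x^{-2}-1)\le6\sum_xg\pi_x^3\gamma_x^2\le\frac{54}{g^2b^4}\sum_xh_x^3 .$$
Finally, $2\,\mathrm{TV}^2\le\mathrm{KL}\le\log(1+\chi^2)$. □

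From now on $g=\lfloor(L-1)/2\rfloor$. We use a dummy state $\bot$ and states $(a,u)\in[g]\times\{\pm1\}$. Let $u(x)$ be the sign of state $x$, with $u(x)=0$ on all other states.

### 4.1. Node and Edge Evidence

**Theorem 3.** *For every tree with $k\ge2$ edges, $b\ge1$ and $M\ge L\ge L_0(k)$,*
$$R_{\rm all}\ge c_k\min\{1,\;bL^{3/2-1/(2k)}/M\}.$$
*The bound holds for one fixed product query. On a chain, this query involves only the two endpoints.*

The proof uses information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020). We need the following comparison (Polyanskiy & Wu, 2017). Suppose binary inputs $w_\iota$, jointly distributed with $\theta$, pass independently through a channel whose two output laws have $H^2\le\eta\le1$. Then the outputs $Y$ satisfy

$$I(\theta;Y)\le I(\theta;w_S\mid S),\tag{5}$$

where $S$ contains each index independently with probability $\eta$.

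*Proof.* **Construction.** For a small constant $c_0=c_0(k)$, let
$$r=\min\{\lfloor c_0bg^{1/2-1/(2k)}\rfloor,\ \lfloor M/(2g)\rfloor\}\ge1 .$$
Independently for each node $i$ and each $a\in[g]$, draw signs $\sigma_{i,e}(a)$, one per incident edge $e$, uniformly subject to $\prod_{e\ni i}\sigma_{i,e}(a)=1$. Fix an edge $e^*$, and put $\theta_{e^*}=\theta$ and $\theta_e=1$ otherwise. For $e=(i,j)$ define
$$w_e(a,a')=\theta_e\,\sigma_{i,e}(a)\,\sigma_{j,e}(a').$$

The cells $((a,u),(a',u'))$ with $uu'=w_e(a,a')$ form two $g\times g$ blocks. Fill each block with a sum of $r$ independent uniform permutation matrices. Put the remaining $M-D$ individuals in the cell $(\bot,\bot)$, where $D=2gr$. Every state $(a,u)$ has count $r$. The tables are therefore consistent, and the node evidence is uninformative.

Let $f=\prod_{i:\,\nu_i\text{ odd}}u(x_i)$. Every non-dummy configuration in the support of $p_{\mathbf n}$ has
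$$f=\prod_{(i,j)\in E}u_iu_j=\prod_{e=(i,j)}w_e(a_i,a_j)=\theta .$$
Hence $p_{\mathbf n}(f)=\theta D/M$.

**Decoupling.** Replace the $2kr$ permutation matrices by matrices of independent $\mathrm{Bernoulli}(1/g)$ entries. By Lemma 3, this changes each observation law by at most $12kr/(b^2\sqrt g)\le12kc_0/b$ in total variation.

Now each $w_e(a,a')$ passes independently through a channel whose output is four noisy cells. Adding one $\mathrm{Bernoulli}(1/g)$ variable to a noisy cell moves its law by at most $\sqrt3/(gb)$ in $H$. Each output law is $2r$ such additions away from pure noise. So (5) applies with $\eta=48r^2/(gb)^2$.

**Percolation.** View $S$ as a random graph on $V\times[g]$, in which the index $(e,a,a')$ with $e=(i,j)$ joins $(i,a)$ to $(j,a')$. Suppose every component has at most $k$ vertices. We claim that $w_S$ is then independent of $\theta$.

Each component $Q$ has no edge lying over some tree edge $e$. Take a shortest sequence $e^*=e_0,\dots,e_l=e$ of tree edges in which $e_{t-1}$ and $e_t$ share a node $i_t$. For every $t$ and every $(i_t,a)\in Q$, flip both $\sigma_{i_t,e_{t-1}}(a)$ and $\sigma_{i_t,e_t}(a)$. Do this for all components, and also flip $\theta$. The law of the signs is preserved, and each revealed value $w_e(a,a')$ is flipped zero or two times. This proves the claim.

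Let $\Delta$ be the maximum degree of $G$. The graph of all possible indices has degree at most $\Delta g$, so at most $(\mathrm e\Delta g)^k$ of its $k$-edge subtrees contain a given vertex. By (5) and a union bound,
$$I(\theta;Y)\le(k+1)g\,(\mathrm e\Delta g\eta)^k\le(k+1)(48\,\mathrm e\Delta c_0^2)^k .$$
For uniform $\theta$, the two decoupled laws have $\mathrm{TV}\le\sqrt{2I(\theta;Y)}$. Taking $c_0$ small makes the original laws as close as required. Thus $R_{\rm all}\ge D/M$. □

### 4.2. Edge Evidence Alone

**Theorem 4.** *For every tree with $k\ge2$ edges, $b\ge1$ and $M\ge L\ge L_0(k)$,*
$$R_{\rm edge}\ge c_k\min\{1,\;b(L/\log L)^{3/2}/M\}.$$
*The bound holds for one fixed product query on three nodes.*

*Proof.* We hide the counts at one internal node by matching moments. Put $\Psi(L)=(L/\log L)^{3/2}$. Assume first that $b=1$ and $M\ge C_k\Psi(L)$. All limits are as $L\to\infty$ with $k$ fixed.

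**Step 1: weights.** Let $m=\lceil4\log_2L\rceil$, and let $z_1<\dots<z_{6m}$ be the zeros of $P(z)=T_{6m}(1-2z)$. With $\omega_j=\pi(j-\frac12)/(6m)$, we have
$$z_j=\sin^2(\omega_j/2)\asymp j^2/m^2,\qquad|P'(z_j)|=12m/\sin\omega_j .$$
Define $d_j=-\Phi_m(z_j)^5/(z_1P'(z_j))$. By (3), $|d_j|\le Cj^{-9}$.

Since $P(0)=1$, Lagrange interpolation gives $Q(0)=-\sum_jQ(z_j)/(z_jP'(z_j))$ whenever $\deg Q<6m$. Taking $Q=\Phi_m^5$ and $Q=z^{l+1}\Phi_m^5$ yields

$$\sum_jd_j\frac{z_1}{z_j}=1,\qquad\sum_jd_jz_j^l=0\quad(0\le l\le m).\tag{6}$$

In particular, $Z=\sum_j|d_j|$ lies in $[1,C]$.

Let $\tau=\lfloor c_0\sqrt g/m^{3/2}\rfloor$ and $J=\lfloor\delta g\rfloor$, where $c_0$ and $\delta$ are small constants depending on $k$. Draw a *type* $(N,\alpha_1,\alpha_2)$ as follows. Choose $j$ with probability $|d_j|/Z$, choose $\alpha_1=\pm\tau$ uniformly, and set
$$N=\tau z_j/z_1,\qquad\alpha_2=\theta\,\mathrm{sign}(d_j)\,\alpha_1 .$$
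Then $\tau\le N\le N_{\max}:=\tau/z_1\le C\tau m^2$. Also $\mathbb EN^3\le C\tau^3$ and $\mathbb E[\alpha_1\alpha_2/N]=\theta\tau/Z$. The mean $\mu=\mathbb EN$ does not depend on $\theta$.

**Step 2: tables.** Choose a node $v$ of degree $\nu\ge2$, and label its neighbors and the corresponding edges $1,\dots,\nu$. At $v$, use $J$ *active* states, $J$ *reserve* states, and $\bot$. Give the active states independent types, and put $\alpha_e=0$ for $e>2$. On edge $e$, an active state sends $\lceil N\rceil+u\alpha_e$ individuals to neighbor states of sign $u$. Its node count is $2\lceil N\rceil$ on every edge.

Let $r=\lceil2J\mu/g\rceil$ and $N_0=gr/J-\mu\ge\tau$. Both are of order $\tau$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,

$$\Big|\sum_{\rm active}(N+u\alpha_e)-J\mu\Big|\le J\ \ \text{for all }e,u,\qquad\sum_{\rm active}N^3\le mJ\tau^3.\tag{7}$$

If (7) fails, use any fixed population. Otherwise, use the reserve states to bring the total for each pair $(e,u)$ to exactly $gr$. The sum of the two deficits on an edge is the same for all edges. Spread this sum as evenly as possible to define the reserve node counts. Then spread each deficit for $u=+1$ as evenly as possible, and give the remainder to $u=-1$. Every reserve count for $(e,u)$ is within $4$ of $N_0$, and so is nonnegative.

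For each $(e,u)$, list its $gr$ individuals by their state at $v$ and deal them cyclically into $r$ groups of size $g$. Match each group uniformly and independently to the $g$ neighbor states of sign $u$. Every such state then has count $r$. These $D=2gr$ individuals take the value $\bot$ at all remaining nodes, and the other $M-D$ take it everywhere. The tables are consistent, and those not incident to $v$ are deterministic.

Let $f=u(x_1)u(x_2)\,\mathbb I(x_v\text{ is active})$. By (1),
$$Mp_{\mathbf n}(f)=\sum_{\rm active}2\alpha_1\alpha_2/\lceil N\rceil .$$
The summands are independent, are bounded by $2\tau$, and have mean $2\theta\tau/Z+O(1)$. So $\theta p_{\mathbf n}(f)\ge J\tau/(ZM)\ge c_k\Psi(L)/M$ with probability $1-o(1)$.

**Step 3: decoupling.** Condition on types satisfying (7). A state with $t$ individuals for $(e,u)$ has $h_x\le t/r+1$ of them in each group. Hence $\sum_xh_x^3\le C_kmg$, and in particular $h_x\le g/6$. Lemma 3 replaces one group by independent Bernoulli cells at cost $C_k\sqrt{m/g}$.

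We next replace these by Poisson cells with the same means. The probabilities of $\mathrm{Bernoulli}(\pi)$ and $\mathrm{Poisson}(\pi)$ differ by amounts $\epsilon_j$ with $\sum_j|\epsilon_j|e^j\le C\pi^2$. So for $\pi\le1/6$ their noisy versions have $H\le C\pi^2$. The cost per group is again at most $C_k\sqrt{m/g}$. There are $2\nu r$ groups, so the total cost is at most $C_k\tau\sqrt{m/g}=o(1)$.

Relative to pure noise, a noisy $\mathrm{Poisson}(t)$ cell has likelihood ratio
$$\ell_t=e^{-t}\sum_{j\ge0}\frac{t^j}{j!}\frac{\lambda_j}{\lambda_0}.$$
This is entire in $t$ and has mean one under $\lambda_0$. For complex $|t|\le1$,

$$|\ell_t-1|\le C|t|,\qquad\|\ell_t\|^2\le1+C|t|^2.\tag{8}$$

In particular, changing a Poisson mean by $t\le1$ costs at most $Ct$ in $H$. Change the active cell means to $(N+u\alpha_e)/g$ and the reserve cell means to $N_0/g$. Each of the $4\nu gJ$ means moves by at most $4/g$. The total cost is $C\sqrt{k\delta}$, which is small for small $\delta$.

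**Step 4: moment matching.** The data of different active states are now independent, and all other data are uninformative. The likelihood ratio $\Lambda(N,\alpha_1,\alpha_2)$ of one active state is a product of $2\nu g$ factors $\ell_t$. By (8), for complex $|N|\le2N_{\max}$,
$$\|\Lambda\|\le\exp(CkN_{\max}^2/g)\le\exp(Ckc_0^2m)\le2^{m/2}$$
if $c_0$ is small. The mixtures for $\theta=1$ and $\theta=-1$ have likelihood ratios differing by
$$\frac1{2Z}\sum_{\alpha=\pm\tau}\sum_jd_j\big[\Lambda(\tau z_j/z_1,\alpha,\alpha)-\Lambda(\tau z_j/z_1,\alpha,-\alpha)\big].$$
Expand $\Lambda$ in powers of $N$. By (6), the terms of degree at most $m$ cancel. By Cauchy's estimate, the rest has norm at most $2\cdot2^{m/2}2^{-m}\le2L^{-2}$. Summing over the $J$ active states gives total variation $o(1)$. This proves the theorem in the case considered.

**Step 5: general $b$ and $M$.** If $M\ge C_k\Psi(L)$, replicate each of the $D$ non-dummy individuals $\beta=\min\{\lfloor b\rfloor,\lfloor M/(C_k\Psi(L))\rfloor\}$ times. With noise scale $\beta$, the experiment is equivalent to the one above, and the target is multiplied by $\beta$. Noise of scale $b\ge\beta$ is obtained by adding further independent noise, because
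$$\frac{1+\beta^2t^2}{1+b^2t^2}=\frac{\beta^2}{b^2}+\Big(1-\frac{\beta^2}{b^2}\Big)\frac1{1+b^2t^2}$$
is a characteristic function. If $M<C_k\Psi(L)$, use only $L'$ states, where $L'$ is the largest integer with $C_k\Psi(L')\le M$. Since $M\ge L$, this $L'$ is large and $\Psi(L')\ge c_kM$. □

### 4.3. Independently Sampled Populations

Theorems 3 and 4 concern worst-case populations. When $b\ge C_kL^{3/2}$, they also hold for independent samples from a tree model $p$, with target $p(f)$. To see this, take $p=p_{\mathbf n}$ for the tables constructed above. Each table has all but $D\le C_kbL^{3/2}$ individuals in one cell. The sampled tables $\mathbf n'$ therefore satisfy $\mathbb E|\mathbf n'-\mathbf n|_2^2\le2(2k+1)D$. Shifting Laplace noise by $t$ costs at most $t^2/(2b^2)$ in KL divergence. So sampling changes the observation laws by at most $(2k+1)D/b^2$ in KL divergence, which is small.

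## 5. The Cost of Feasibility

### 5.1. Fitting a Distribution

We now consider estimators that return a probability distribution. For the upper bound, we project the noisy edge tables in operator norm:
$$\hat{\mathbf z}\in\arg\min_{\mathbf z\in\mathbb L_M}\sum_{j=1}^k\|z^j-y^j\|_{\rm op}.$$
This is a convex problem. Gupta et al. (2012) used a related projection to release the cuts of one graph.

**Theorem 5.** *For every tree and population,*
$$\mathbb E\sup_f|p_{\hat{\mathbf z}}(f)-p_{\mathbf n}(f)|\le\frac{CkbL^2}M,\qquad\mathbb E\sup_{f\ \rm product}|p_{\hat{\mathbf z}}(f)-p_{\mathbf n}(f)|\le\frac{CkbL^{3/2}}M .$$
*Conversely, if $b\ge1$ and $M\ge L\ge L_0$, then $R_{\rm dist}\ge c\min\{1,bL^2/M\}$, even given node and edge tables.*

*Proof.* Put $\epsilon_j=\|\hat z^j-n^j\|_{\rm op}$. An $L\times L$ matrix of independent Laplace entries has expected operator norm at most $Cb\sqrt L$ (Latała, 2005). Since $\mathbf n$ is feasible, $\mathbb E\sum_j\epsilon_j\le Ckb\sqrt L$.

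Let $\hat N^j$ be the row sums of $\hat z^j$. Let $P^j$ be its transition matrix, with an arbitrary distribution in each empty row. Consider the hybrid distributions that use $\mathbf n$ on an initial segment of the edges and $\hat{\mathbf z}$ on the rest. Consecutive hybrids differ on $f$ by $\langle E_j,G_j\rangle/M$, where $E_1=\hat z^1-n^1$ and
$$E_j=(\hat z^j-n^j)+\mathrm{diag}(N^j-\hat N^j)P^j\qquad(j\ge2).$$
Here $G_j$ is the conditional mean of $f$ given the endpoints of edge $j$, so its entries lie in $[-1,1]$. The second term of $E_j$ has entrywise $\ell_1$ norm $|N^j-\hat N^j|_1\le L\epsilon_j$. The first has entrywise $\ell_1$ norm at most $L^{3/2}\epsilon_j$. For a product query, $G_j$ has rank one, so the first term contributes at most $L\epsilon_j$. Summing over $j$ proves both upper bounds.

For the lower bound, choose one edge and set all other nodes to $\bot$. Let $g_0=1000$ and $\beta=\min\{\lfloor b\rfloor,\lfloor M/g_0\rfloor\}$. Choose
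$$h=\min\{\lfloor(L-1)/g_0\rfloor^2,\ \lfloor M/(g_0\beta)\rfloor\}$$
disjoint $g_0\times g_0$ blocks of non-dummy cells. Fill each with $\beta$ times an independent uniform permutation matrix. This uses $D=hg_0\beta\ge c\min\{M,bL^2\}$ individuals. Put the rest at $(\bot,\bot)$. All other tables, including the node tables, are deterministic.

Let $f$ be $+1$ on occupied block cells, $-1$ on unoccupied block cells, and $0$ elsewhere. Then $p_{\mathbf n}(f)=D/M$.

Swapping two columns of a block changes four cells by $\beta$, and so changes the likelihood by a factor of at most $e^4$. Each cell therefore has posterior probability at most $e^4/g_0$ of being occupied. For $\hat p(f)$ to be positive, more than half of the mass that $\hat p$ puts on the blocks must lie on occupied cells. Since $\hat p\ge0$, Markov's inequality bounds the probability of this by $2e^4/g_0<1/4$. Hence, for some fixed population and query, the error is at least $D/M$ with probability above $3/4$. □

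The hard query here depends on the population but not on the noise, so Theorems 1 and 2 apply to it. It is generally not a product query. If only product queries matter, the spectral projection is feasible and answers all of them at once at rate $kbL^{3/2}/M$.

### 5.2. Why Node Evidence Can Beat Edge Evidence

We return to the observation of Sun et al. (2015), in the simplest setting: one edge with an unrestricted potential table and uniform initialization. The M-step sets the potential proportional to the current counts. With evidence term $\ell$, EM with approximate MAP inference is therefore

$$z^{t+1}=\arg\min_{z\ge0,\ \sum z=M}\Big\{\ell(z)+\sum z\log(z/z^t)\Big\},\qquad z^0\equiv M/L^2.\tag{9}$$

Write $\mathcal Mz$ for the vector of row and column sums of $z$. Edge evidence gives $\ell(z)=|z-y|_1/b$. For the marginalized counts we take $\ell(z)=|\mathcal Mz-\mathcal My|_1/b'$, with any fixed $b'>0$.

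**Theorem 6.** *Suppose at least half of the rows of the true table are empty. With edge evidence, with probability at least $1-e^{-cL^2}$,*
$$|\mathcal Mz^t-\mathcal Mn|_1\ge\tfrac1{12}\min\{M,bL^2\}\quad\text{for every }t .$$
*With marginalized evidence, for every true table,*
$$\mathbb E\limsup_{t\to\infty}|\mathcal Mz^t-\mathcal Mn|_1\le6bL^{3/2}.$$

*Proof.* With edge evidence, the optimality conditions of (9) say that each cell of $z^{t+1}$ is $y$ clipped to $[a_te^{-1/b}z^t,\ a_te^{1/b}z^t]$, for a scalar $a_t>0$. Both iterates have total $M$, so $a_te^{1/b}\ge1$. Hence $z^{t+1}\ge\min\{y,z^t\}$, and by induction $z^t\ge\min\{y,M/L^2\}$.

The empty rows contain at least $L^2/2$ cells. Each independently has $y\ge b$ with probability $1/(2e)>1/6$. By Hoeffding's inequality, at least $L^2/12$ of them do, with the stated probability. This proves the first claim.

For the second, (9) is a Bregman proximal iteration. So $\ell(z^t)$ is nonincreasing, and
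$$\ell(z^{t+1})-\ell(n)\le\mathrm{KL}(n\,\|\,z^t)-\mathrm{KL}(n\,\|\,z^{t+1})$$
(Chen & Teboulle, 1993). Summing gives $\limsup_t\ell(z^t)\le\ell(n)$. By the triangle inequality, $\limsup_t|\mathcal Mz^t-\mathcal Mn|_1\le2|\mathcal M\xi|_1$. The right side has expectation at most $4L\cdot b\sqrt{2L}$. □

EM thus retains positive noise in empty cells and cannot offset it with the negative noise. Marginalizing first lets the two cancel, which gains a factor of order $\sqrt L$ when $M\ge bL^2$. The original experiment used a longer chain, tied parameters and a different initialization. Theorem 6 gives a mechanism for its outcome but does not analyze that exact procedure.

## 6. Conclusion

We determined the minimax error for answering a bounded query from Laplace-noised tables on any fixed tree with at least two edges, for $b\ge1$ and $M\ge L\ge L_0(k)$. Signed belief propagation is optimal both with and without node evidence, and fitting a probability distribution first loses a polynomial factor in the number of states. The upper bounds also hold for independently sampled populations, with the usual $M^{-1/2}$ term. For that sampling model we proved the lower bounds of Section 4 only when $b\ge C_kL^{3/2}$. Extending them to smaller $b$, and finding the exact dependence on the size of the tree, remain open.
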